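# CAUSAL PARTIAL SEPARABILITY WITHOUT THE BASIS: EIGENGAP-FREE AND NEAR-MINIMAX LEARNING OF NONLINEAR FUNCTIONAL DAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Causal Partial Separability (CPS), one unknown basis splits a nonlinear causal model for $p$ random curves into independent scalar models. The existing guarantee for recovering the causal ordering estimates this basis and requires $n\gg L^{2\eta+6}\Delta_L^{-6}\log(pL)$ samples. Here $L$ is the truncation level, $L^{-\eta}$ is the eigengap, and $\Delta_L$ is a residual dependence margin. We show that the basis need not be estimated. For the same margin, a min-max score over projections needs only $\tilde O(\Delta_L^{-2})$ samples, and $\tilde O(\Delta_L^{-1})$ when the regressions are correctly specified. Neither bound involves $L$ or an eigengap. The result extends to non-Gaussian noise, non-additive mechanisms and models without a shared basis, and the same score prunes edges. For curves of total variance $M$ and mechanisms of bounded ridge norm, we obtain a sample size of $\tilde O(M^2/\Delta_L)$ in the correctly specified case and prove a matching lower bound for two nodes. The guarantees are statistical: we do not give an efficient algorithm for the score.

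## 1 INTRODUCTION

In brain imaging, climate science and process monitoring, each measured variable is often a whole curve $X_j=\{X_j(t):t\in\mathcal T\}$. A directed acyclic graph (DAG) on these curves describes which processes drive which. Methods for learning it usually start by reducing each curve to finitely many estimated principal component scores (Lee & Li, 2022; Li & Tan, 2026).

Anonymous (2026), henceforth the CPS paper, introduced Causal Partial Separability to make this reduction compatible with nonlinear Additive Noise Models (ANMs). Its estimator computes $L$ shared eigenfunctions, fits kernel regressions in each spectral block, and ranks orderings by the Hilbert–Schmidt Independence Criterion (HSIC) of the residuals. Its main guarantee (Theorem 4 and Corollary 1 there) recovers a causal ordering when

$$n\gg L^{2\eta+6}\,\Delta_L^{-6}\,\log(pL). \tag{1}$$

Two losses enter (1). Estimating eigenfunctions costs the inverse eigengap, so the bound gives nothing when eigenvalues tie. The slow regression error also passes into HSIC at first order, which produces the sixth power.

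We remove the first loss by observing that, under a correct ordering, *every* projection of a curve follows an exact ANM in the preceding curves. The mechanisms of these ANMs lie in a class whose complexity does not depend on dimension, so all projections can be checked together. We reduce the second loss by letting the score test the regression fit as well as residual independence. The regression error then enters only through its square and one linear term. Our contributions are the following.

- We replace (1) by $\Delta_L^{-2}$ in general and by $\Delta_L^{-1}$ for correctly specified regressions, up to logarithms and regularity constants. No eigengap, tail decay rate or truncation level is needed, and $L=\infty$ is allowed.
- We prove these bounds for general functional ANMs, of which CPS is a special case. We also recover the edges without irrepresentability or Hessian conditions.
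- We identify the minimax sample size $M^2/\Delta_L$, up to logarithms, on a class of Gaussian CPS models. On the hardest instances, one factor of $M$ is due to the unknown basis.

## 2 RELATED WORK

**Functional causal discovery.** Partial separability is due to Zapata et al. (2022), and its causal version to the CPS paper, which is the closest work. Lee & Li (2022) prove consistency for a nonlinear Gaussian functional model. Lee et al. (2024) extend the PC algorithm under faithfulness. Li & Tan (2026) order nodes by norms of conditional covariance operators. They assume an inequality between these norms, and that the additive regression is correctly specified for every predictor set. To our knowledge, none of these works gives a minimax sample size.

**Residual independence.** Identifiability of ANMs and the RESIT procedure come from Hoyer et al. (2008) and Peters et al. (2014). Bühlmann et al. (2014) treat additive mechanisms, and Göbler et al. (2025) treat vector-valued nodes. Fitting a regression by minimizing dependence is due to Mooij et al. (2009), and min-max fitting against test functions is used for conditional moment models (Dikkala et al., 2020). Maximizing over projections appears in functional testing (Patilea et al., 2012; Bhar & Dhar, 2023). Lundborg et al. (2022) test conditional independence of curves at the parametric rate under a condition on products of regression errors.

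**Dimension-free bounds and hidden directions.** Our function classes are sums of ridge functions, as in Barron (1993). The concentration argument follows the optimistic-rate method of Srebro et al. (2010), using sup-norm covers (Zhang, 2002) and Maurey's sampling method (Pisier, 1981). The lower bound adapts the moment-matching constructions of non-Gaussian component analysis (Diakonikolas et al., 2017; Dudeja & Hsu, 2022). Auddy & Yuan (2023) give minimax rates for estimating a hidden basis itself.

The new ingredients here are the comparison between a basis-free score and the blockwise HSIC sum (Theorem 1), and a lower bound for a causal direction whose evidence is spread over many hidden blocks (Theorem 5).

## 3 FUNCTIONAL CAUSAL MODELS AND THEIR MARGINS

Let $H=L^2(\mathcal T)$ and $\mathcal V=\{1,\dots,p\}$, and put $|x|=\max_k\|x_k\|$ for $x\in H^p$. We observe $n$ independent copies of $\mathbf X\in H^p$. For a failure probability $\alpha\in(0,1)$, let $\Lambda=\log(enp/\alpha)$. We write $\mathrm{sd}$ for standard deviation. The letters $C,c$ denote positive absolute constants that may change from line to line.

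**Definition 1.** *The vector $\mathbf X$ follows a functional ANM on a DAG $(\mathcal V,\mathcal E_0)$ if*

$$X_j=F_j(X_{\mathrm{PA}(j)})+E_j,\qquad j\in\mathcal V,$$

*with independent $E_1,\dots,E_p$ and all terms square integrable. It satisfies CPS if, for some orthonormal basis $(\phi_\ell)$, the blocks $\theta_{\cdot\ell}=(\langle X_j,\phi_\ell\rangle)_{j\in\mathcal V}$ are independent across $\ell$ and*

$$F_j(X_{\mathrm{PA}(j)})=\sum_\ell\sum_{k\in\mathrm{PA}(j)}f_{jk\ell}(\theta_{k\ell})\,\phi_\ell .$$

The CPS paper also takes the noise to be Gaussian, which we do not need. Let $\mathcal S^0$ be the set of topological orderings, and let $\sigma(-j)$ be the set of predecessors of $j$ under an ordering $\sigma$.

**Definition 2.** *For $S\subseteq\mathcal V$, the ridge class $\mathcal R_S$ consists of the functions*

$$G(x)=g_0+\sum_{m\ge1}g_m\Big(\sum_{k\in S}\langle x_k,w_{mk}\rangle\Big),$$

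*where $g_0\in\mathbb R$, $g_m(0)=0$, $\sum_k\|w_{mk}\|\le1$ and $\sum_{m\geq1}\mathrm{Lip}(g_m)\le1$. This is the full version. In the additive version, each $m$ has at most one nonzero $w_{mk}$.*

One version is fixed throughout, and results hold for both unless stated otherwise. The class is convex, symmetric and invariant under translations of $x$. Its members are 1-Lipschitz for $|\cdot|$.

Let $\Pi_S$ be the $L^2$ projection onto the closed span of $\{G(\mathbf X):G\in\mathcal R_S\}$. In the full version this span contains the sines and cosines of all continuous linear functionals of $X_S$, so $\Pi_S=\mathbb E[\,\cdot\mid X_S]$. For a radius $B\ge1$, put

$$\mathrm{dist}_S(Y)=\inf_{G\in B\mathcal R_S}\mathrm{sd}\big(Y-G(\mathbf X)\big).$$

**Assumption 1.** *There are $M,\varsigma>0$ and a tolerance $\zeta\ge0$ such that, for every $j$:*

*(i) $\mathbb E\|X_j-\mathbb EX_j\|^2\le M$ and $\mathbb E\exp\{\|X_j-\mathbb EX_j\|^2/(4\varsigma^2M)\}\le2$;*

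*(ii) $\mathrm{dist}_{\mathrm{PA}(j)}(\langle F_j,u\rangle)\le\zeta$ for every unit vector $u\in H$.*

The next lemma places CPS in this setting. Its proof is in Appendix A.1.

**Lemma 1.** *Suppose that CPS holds.*

*(a) If $Y\in L^2$ is a function of $\theta_{\cdot\ell}$, then $\Pi_SY$ is its regression on $\theta_{S\ell}$. This means the additive least squares regression in the additive version, and the conditional mean in the full version.*

*(b) Suppose that $\sum_\ell\mathrm{Var}(\theta_{j\ell})\le M$ and that each $\theta_{j\ell}$ is sub-Gaussian with variance proxy $\varsigma^2\mathrm{Var}(\theta_{j\ell})$. Suppose also that, for some $B_0\ge1$ and all $j,\ell$,*

$$|\mathrm{PA}(j)|\sum_{k\in\mathrm{PA}(j)}\max\{\|f_{jk\ell}'\|_\infty,\|f_{jk\ell}''\|_\infty\}^2\le B_0^2 .$$

*Then Assumption 1 holds with $B=B_0(1+4\varsigma\sqrt{M\Lambda})$ and $\zeta=CB_0\varsigma^2M/n$.*

We measure signal strength by HSIC (Gretton et al., 2005) with translation-invariant kernels. For $Y\in\mathbb R$ and $Z\in\mathbb R^A$,

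$$\mathrm{HSIC}(Y,Z)=\iint\big|\mathrm{Cov}(e^{isY},e^{it\cdot Z})\big|^2\,\nu_0(ds)\,\nu_A(dt).$$

Here covariance is bilinear and $\nu_0=N(0,1)$. The spectral measures $\nu_A$ are any probability measures with $\int\|t\|_1^2\,\nu_A(dt)\le D^2$, where $D\ge1$. The unit-bandwidth Gaussian kernel allows $D=p$. The characteristic kernel $\exp\{|A|^{-1}\sum_{k\in A}(e^{-(z_k-z'_k)^2/2}-1)\}$ allows $D^2=2$, since its frequency is a sum of Poisson(1) many standard Gaussian coordinate steps.

A *triple* is $(j,S,A)$ with $S\subseteq A\subseteq\mathcal V\setminus\{j\}$. Fix an orthonormal system $(\phi_\ell)_{\ell\le L}$ with $L\le\infty$, and scores $\theta_{j\ell}=\langle X_j,\phi_\ell\rangle$. Under CPS we take it from the shared basis. Define

$$\mathcal I_L(j,S,A)=\sum_{\ell\le L}\mathrm{HSIC}\big(\theta_{j\ell}-\Pi_S\theta_{j\ell},\ \theta_{A\ell}\big).$$

The ordering margin and the pruning margin are

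$$\Delta=\min_{\sigma\notin\mathcal S^0}\max_j\,\mathcal I_L\big(j,\sigma(-j),\sigma(-j)\big),\qquad 
\Delta'=\min_{\sigma\in\mathcal S^0,\ (k,j)\in\mathcal E_0}\mathcal I_L\big(j,\sigma(-j)\setminus\{k\},\sigma(-j)\big). \tag{2}$$

We call the triples in these two expressions *ordering triples* and *pruning triples*. Our estimator uses neither the kernels nor $(\phi_\ell)$, so the guarantees hold for the most favorable choice of both.

**Remark 1.** We read the population score of the CPS paper as using the limit of its additive kernel regressions when the ridge penalty vanishes. By Lemma 1(a), its margin $\Delta_L$ is then the additive version of $\Delta$ with $\max_j$ replaced by $p^{-1}\sum_j$. In particular, $\Delta\ge\Delta_L$.

**Assumption 2.** *A triple $(j,S,A)$ has level $1$ if (i) holds for all $\ell\le L$. It has level $2$ if both (i) and (ii) hold for all $\ell\le L$.*

*(i) $\mathrm{dist}_S(\Pi_S\theta_{j\ell})\le\zeta$.*

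*(ii) $\mathrm{dist}_S(\Pi_SY/\|t\|_1)\le\zeta$ for all $t\ne0$ and $Y\in\{\cos(t\cdot\theta_{A\ell}),\sin(t\cdot\theta_{A\ell})\}$.*

Part (i) bounds the norm of the population regressions. The regularization bias term in the CPS paper needs a bound of this kind too. Part (ii) is automatic for ordering triples in the full version, because there $\Pi_AY=Y\in\|t\|_1\mathcal R_A$. It is also automatic when $|A|\le1$.

## 4 BASIS-FREE FUNCTIONAL DAG LEARNING

### 4.1 PROJECTION SCORE

Let $\Psi$ be the set of 1-Lipschitz functions on $\mathbb R$. Let $\mathcal B_A$ consist of all $\chi(G_1,G_2)$, where $G_1,G_2\in2B\mathcal R_A$ and $\chi:\mathbb R^2\to\mathbb R$ is 1-Lipschitz in each argument. For a residual $r$, put

$$\mathrm{dep}_A(r)=\sup_{\psi\in\Psi,\ b\in\mathcal B_A}\Big\{\mathrm{sd}\big(\psi(r)+b(\mathbf X)\big)-\mathrm{sd}\big(\psi(r)-b(\mathbf X)\big)\Big\}.$$

This is nonnegative, and it vanishes when $r$ is independent of $X_A$. The score of a triple is

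$$\mathcal D(j,S,A)=\sup_{\|u\|=1}\ \inf_{G\in B\mathcal R_S}\ \mathrm{dep}_A\big(\langle X_j,u\rangle-G(\mathbf X)\big). \tag{3}$$

The empirical score $\hat{\mathcal D}$ is (3) computed under the empirical distribution. Its only tuning parameter is $B$.

**Theorem 1.** *Consider a functional ANM satisfying Assumption 1.*

*(a) If $\mathrm{PA}(j)\subseteq S$ and $A$ contains no descendant of $j$, then $\mathcal D(j,S,A)\le2\zeta$.*

*(b) If $(j,S,A)$ has level $q\in\{1,2\}$, then*

$$\mathcal I_L(j,S,A)\le CM\,\big\{D\,(\mathcal D(j,S,A)+\zeta)\big\}^q .$$

Thus the worst single projection controls the HSIC sum over all blocks. This is possible because a difference of standard deviations bounds each block's contribution in proportion to its variance, and the variances are summable. The proof is in Appendix A.2.

**Theorem 2.** *Under Assumption 1(i), there is an absolute constant $C_0$ such that, with probability at least $1-\alpha$,*

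$$\max_{(j,S,A)}\big|\hat{\mathcal D}(j,S,A)-\mathcal D(j,S,A)\big|\le\varepsilon_n:=C_0\,\varsigma B\,\Lambda^5\sqrt{M/n}.$$

One event covers all predictor sets, with no union bound over subsets or orderings. The proof is in Appendix A.3.

### 4.2 COMMON CAUSAL ORDERING

We estimate the ordering by

$$\hat\sigma\in\arg\min_\sigma\ \max_j\ \hat{\mathcal D}\big(j,\sigma(-j),\sigma(-j)\big).$$

**Theorem 3.** *Consider a functional ANM satisfying Assumption 1 whose ordering triples have level $q$. If*

$$\varepsilon_n+\zeta\le cD^{-1}(\Delta/M)^{1/q},$$

*then $\mathbb P\{\hat\sigma\in\mathcal S^0\}\ge1-\alpha$.*

### 4.3 EDGE PRUNING

We keep a predecessor if removing it from the regression leaves a dependent residual. For a threshold $\gamma$, let

$$\hat{\mathcal E}=\Big\{(k,j):k\in\hat\sigma(-j),\ \hat{\mathcal D}\big(j,\hat\sigma(-j)\setminus\{k\},\hat\sigma(-j)\big)>\gamma\Big\}.$$

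**Theorem 4.** *Assume the conditions of Theorem 3, and let the pruning triples have level $q'$. If*

$$\varepsilon_n+2\zeta\le\gamma\le cD^{-1}(\Delta'/M)^{1/q'},$$

*then $\mathbb P\{\hat{\mathcal E}=\mathcal E_0\}\ge1-\alpha$.*

**Corollary 1.** *Take $\gamma=\varepsilon_n+2\zeta$. Each conclusion below holds with probability at least $1-\alpha$.*

*(a) If Assumption 1 and the levels $q,q'$ hold with $\zeta=0$, then $\hat{\mathcal E}=\mathcal E_0$ whenever*

$$n\ge C\varsigma^2B^2D^2M\,\max\big\{(M/\Delta)^{2/q},\,(M/\Delta')^{2/q'}\big\}\,\Lambda^{10}. \tag{4}$$

*The first term of the maximum alone suffices for $\hat\sigma\in\mathcal S^0$.*

*(b) In the setting of Lemma 1(b), suppose that for all $j$, $S\subseteq\mathcal V\setminus\{j\}$ and $\ell\le L$, the additive regression $\sum_{k\in S}h_k(\theta_{k\ell})$ of $\theta_{j\ell}$ satisfies $\sum_k\mathrm{Lip}(h_k)\le B_0$. Then the additive version gives $\hat\sigma\in\mathcal S^0$ whenever*

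$$n\ge C_{M,\varsigma}\,B_0^2D^2\,\Delta_L^{-2}\,\Lambda^{11}. \tag{5}$$

*If these regressions are correctly specified, meaning that they equal the conditional means, then for the full version it suffices that*

$$n\ge C_{M,\varsigma}\,B_0^2D^2\,\Delta_L^{-1}\,\Lambda^{11}. \tag{6}$$

*In either case, $\hat{\mathcal E}=\mathcal E_0$ if (5) also holds with $\Delta'$ in place of $\Delta_L$.*

**Corollary 2.** *Fix any functional ANM with Assumption 1(i) and $\Delta,\Delta'>0$ in the full version, and take $B=\log(en)$. Then $\mathbb P\{\hat\sigma\in\mathcal S^0\}\to1$. Moreover, $\mathbb P\{\hat{\mathcal E}=\mathcal E_0\}\to1$ for every sufficiently small fixed $\gamma>0$.*

So consistency alone needs no smoothness of any mechanism or regression. Appendix A.4 proves Theorems 3 and 4 and both corollaries.

**Remark 2.** The CPS paper leaves its norm and kernel constants implicit. The gain over (1) remains even if $B_0$ and $D$ grow with $p$. Suppose that each blockwise mechanism and regression only has a bounded sum, over predictors, of squared norms in the Gaussian reproducing kernel Hilbert space (RKHS). Suppose also that HSIC uses unit bandwidth. These norms bound the first two derivatives, so $B_0^2D^2=O(p^3)$.

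On the other hand, $\Delta_L\le2M/p$ whenever the graph has an edge. Indeed, some topological ordering puts the two ends of some edge next to each other. Swapping them changes only two terms of the score, and each is at most $M$ by (7) below. Hence (5) asks for at most $\Delta_L^{-5}$ samples up to logarithms, still with no factor of $L$.

**Remark 3.** Under CPS, $\Delta'>0$ if the $\nu_A$ have full support, the blocks have positive densities, and each edge has a continuous nonconstant $f_{jk\ell}$ with $\ell\le L$. A zero HSIC term in that block would make the residual independent of $\theta_{A\ell}$. Taking its conditional mean would express $f_{jk\ell}(\theta_{k\ell})$ as a function of the other scores, which a positive density forbids. The margin $\Delta'$ differs from the RKHS-norm margin of the CPS paper, so we claim no comparison between the two pruning rates.

## 5 MINIMAX LOWER BOUND

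Take $p=2$ and unit-bandwidth Gaussian HSIC kernels, so that $D=1$. Let $\mathcal P(M,\Delta_0)$ be the class of CPS laws with one edge and Gaussian noise such that:

- Assumption 1 holds with $B=1$, $\varsigma^2=2$ and $\zeta=0$;
- for some $L$, all triples have level 2 and $\min\{\Delta_L,\Delta'\}\ge\Delta_0$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. If $M\ge3$, $0<\Delta_0\le c$ and $n\le cM^2/\Delta_0$, then every estimator $\tilde\sigma$ satisfies*

$$\sup_{P\in\mathcal P(M,\Delta_0)}P\{\tilde\sigma\notin\mathcal S^0\}\ge1/3 .$$

The proof is in Appendix A.5. By (4), $n\ge CM^2\Delta_0^{-1}\Lambda^{10}$ suffices on this class. Its minimax sample size is therefore $M^2/\Delta_0$ up to logarithms, and the exponent in (6) cannot be improved.

The hard instances have order $M$ active blocks, each with unit variance and margin of order $\Delta_0/M$. If an active basis function were revealed, applying (4) to that block alone would need only $\tilde O(M/\Delta_0)$ samples. Hiding the basis costs a further factor of $M$ on these instances, up to logarithms.

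## 6 CONCLUSION

The causal ordering of a nonlinear functional DAG can be learned without estimating a spectral basis. This removes the factor $L^{2\eta+6}$ from the CPS guarantee. It also lowers the exponent of the margin from 6 to 2, and to the optimal value 1 for correctly specified regressions. For misspecified additive regressions without Assumption 2(ii), our results leave the optimal exponent between 1 and 2. The score (3) is a nonconvex min-max problem, and we do not know whether a polynomial-time method attains the same rates. We have not optimized the logarithmic factors.

## A PROOFS

### A.1 PROOF OF LEMMA 1

(a) Let $\mathcal L$ be the closed space of blockwise regression functions of $\theta_{S\ell}$, additive or unrestricted according to the version. It lies in the range of $\Pi_S$. In the additive version, this is because Lipschitz functions are dense in $L^2$ of any law on $\mathbb R$.

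Each ridge argument equals $\sum_{k\in S}\langle w_{mk},\phi_\ell\rangle\theta_{k\ell}$ plus a variable independent of $\theta_{\cdot\ell}$. Hence $\mathbb E[G\mid\theta_{\cdot\ell}]\in\mathcal L$ for all $G\in\mathcal R_S$. The residual of $Y$ from $\mathcal L$ is a function of $\theta_{\cdot\ell}$, so it is orthogonal to every such $G$. This proves (a).

(b) Write $z_{k\ell}=\theta_{k\ell}-\mathbb E\theta_{k\ell}$ and $s_{k\ell}=\mathrm{sd}(\theta_{k\ell})$, and ignore constant scores. Sub-Gaussianity gives $\mathbb E\exp\{z_{k\ell}^2/(4\varsigma^2s_{k\ell}^2)\}\le\sqrt2$. Jensen's inequality with weights $s_{k\ell}^2/M$, and any remaining weight on zero, gives Assumption 1(i).

Fix $j$ and a unit vector $u$. Put $u_\ell=\langle u,\phi_\ell\rangle$ and $b_{k\ell}=\max\{\|f'_{jk\ell}\|_\infty,\|f''_{jk\ell}\|_\infty\}$. By Cauchy–Schwarz,

$$\sum_k\Big(\sum_\ell u_\ell^2b_{k\ell}^2\Big)^{1/2}\le B_0,\qquad \sum_{k,\ell}|u_\ell|b_{k\ell}s_{k\ell}\le B_0\sqrt M .$$

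Expand each $f_{jk\ell}$ about $\mathbb E\theta_{k\ell}$ into a constant, a linear term, and a remainder $\tilde f_{k\ell}(z)$ with $|\tilde f'_{k\ell}(z)|\le b_{k\ell}|z|$. By the first inequality, the linear terms of $\langle F_j,u\rangle$ sum to a member of $B_0\mathcal R_{\mathrm{PA}(j)}$.

Clip the argument of $\tilde f_{k\ell}$ at $\pm y\varsigma s_{k\ell}$, where $y=4\sqrt\Lambda$. The clipped function has Lipschitz constant at most $y\varsigma b_{k\ell}s_{k\ell}$. By the second inequality, the clipped terms sum to a member of $y\varsigma B_0\sqrt M\,\mathcal R_{\mathrm{PA}(j)}$.

Each clipping error is at most $b_{k\ell}z_{k\ell}^2\mathbf 1\{|z_{k\ell}|>y\varsigma s_{k\ell}\}$. The exponential moment bounds its $L^2$ norm by $Cb_{k\ell}\varsigma^2s_{k\ell}^2e^{-y^2/16}$. Summing with weights $|u_\ell|$ gives at most $CB_0\varsigma^2M/n$. □

### A.2 PROOF OF THEOREM 1

(a) Fix $u$ and $\zeta'>\zeta$. Choose $G\in B\mathcal R_{\mathrm{PA}(j)}$, with its constant adjusted, so that $r=\langle X_j,u\rangle-G$ is within $\zeta'$ of $\langle E_j,u\rangle$ in $L^2$. The latter is independent of $X_A$, so its $\mathrm{dep}_A$ is zero. Replacing it by $r$ changes each standard deviation by at most $\zeta'$. Let $\zeta'\downarrow\zeta$.

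(b) Fix $\delta>\mathcal D(j,S,A)+\zeta$ and a block $\ell$, whose index we suppress. Put

$$\Gamma=\theta_j-\Pi_S\theta_j,\quad e_t=e^{it\cdot\theta_A}-\mathbb Ee^{it\cdot\theta_A},\quad v_t=\mathrm{sd}(t\cdot\theta_A),\quad \omega^2=\mathrm{Var}(\theta_j)+D^{-2}\!\int v_t^2\,d\nu_A .$$

By the Bessel and Minkowski inequalities, the sum of $v_t^2$ over blocks is at most $\|t\|_1^2M$. So the sum of $\omega^2$ over blocks is at most $2M$. It suffices to prove $\mathrm{HSIC}(\Gamma,\theta_A)\le C\omega^2(D\delta)^q$.

We have $\|e_t\|_2\le\min\{1,v_t\}$ and $\mathrm{sd}(e^{is\Gamma})\le|s|\,\mathrm{sd}(\theta_j)$. Cauchy–Schwarz gives

$$\mathrm{HSIC}(\Gamma,\theta_A)\le\mathrm{Var}(\theta_j)\min\{1,D^2\omega^2\}. \tag{7}$$

This proves the claim when $\omega\le\delta$ or $D\delta\ge1$. From now on, assume $\delta<\omega$ and $D\delta<1$.

*Step 1: a covariance inequality.* Take $u=\phi_\ell$ in (3). There is $G\in B\mathcal R_S$ such that $r=\theta_j-G$ has $\mathrm{dep}_A(r)\le\delta$. We use the identity

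$$4\,\mathrm{Cov}(U,V)=\{\mathrm{sd}(U+V)-\mathrm{sd}(U-V)\}\{\mathrm{sd}(U+V)+\mathrm{sd}(U-V)\}.$$

Since $\mathcal B_A$ is symmetric, rescaling shows that, for $K_1$-Lipschitz $\psi$ and $b\in K_2\mathcal B_A$,

$$|\mathrm{Cov}(\psi(r),b)|\le\tfrac12\delta K_1\{K_2\,\mathrm{sd}(r)+\mathrm{sd}(b)\}. \tag{8}$$

For complex functions whose real and imaginary parts satisfy these conditions, (8) holds with $2$ in place of $\tfrac12$.

*Step 2: the regression error.* By Assumption 2(i), choose $h\in B\mathcal R_S$ such that $z=\Pi_S\theta_j-h$ has $\mathrm{sd}(z)\le\delta$. Let $d=h-G\in2B\mathcal R_S$. Adjust the constants of $G$ and $h$ so that $r,z,d$ are centered, which does not change $\mathrm{dep}_A(r)$. Then

$$r=\Gamma+z+d,\qquad \mathrm{Cov}(\Gamma,d)=0,\qquad \mathrm{sd}(r)\le2\omega+\mathrm{sd}(d).$$

Apply (8) with $\psi$ the identity and $b=d$:

$$\mathbb Ed^2=\mathrm{Cov}(r,d)-\mathrm{Cov}(z,d)\le\delta\omega+2\delta\,\mathrm{sd}(d)\le\delta\omega+2\delta^2+\tfrac12\mathbb Ed^2 .$$

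Hence

$$\mathbb Ed^2\le6\delta\omega,\qquad \mathrm{sd}(r)\le5\omega. \tag{9}$$

*Step 3: passing from $r$ to $\Gamma$.* Replacing $\Gamma$ by $r-d=\Gamma+z$ changes $\mathbb E[e^{is\Gamma}e_t]$ by at most $|s|\delta v_t$. Next,

$$\mathbb E[e^{is(r-d)}e_t]=\mathrm{Cov}\big(e^{isr},e^{-isd}e_t\big)+\mathbb E[e^{isr}]\,\mathbb E[e^{-isd}e_t].$$

For $t\neq0$, the variable $e^{-isd}e_t$ is a function of $d$ and $t\cdot\theta_A/\|t\|_1$, both of which lie in $2B\mathcal R_A$. Its Lipschitz constants in these arguments are at most $2|s|$ and $\|t\|_1$, and its standard deviation is at most $v_t$. So (8) applies to the first term with $K_1=|s|$ and $K_2=2|s|+\|t\|_1$.

For the second term, use $\mathbb Ee_t=0$, $|e_t|\le2$ and $|e^{-isd}-1+isd|\le s^2d^2/2$. With (9), we obtain

$$|\mathbb E[e^{is\Gamma}e_t]|\le3|s|\delta v_t+10|s|\delta\omega(2|s|+\|t\|_1)+6s^2\delta\omega+|s|\,|\mathrm{Cov}(d,e_t)| .$$

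Squaring and integrating gives

$$\mathrm{HSIC}(\Gamma,\theta_A)\le CD^2\delta^2\omega^2+2\int|\mathrm{Cov}(d,e_t)|^2\,d\nu_A. \tag{10}$$

*Step 4: the linear term.* At level 1, use $\|e_t\|_2^2\le v_t$ and (9). The integral in (10) is at most $6\delta\omega\int v_t\,d\nu_A\le6D\delta\omega^2$. Since $D\delta<1$, this proves the claim for $q=1$.

At level 2, let $Y$ be $\cos(t\cdot\theta_A)$ or $\sin(t\cdot\theta_A)$. Choose $w\in\|t\|_1B\mathcal R_S$ with $\mathrm{sd}(\Pi_SY-w)\le\|t\|_1\delta$. The variable $d$ lies in the range of $\Pi_S$, and $\Gamma$ is orthogonal to that range. Therefore

$$\mathrm{Cov}(d,Y)=\mathrm{Cov}(d,\Pi_SY)=\mathrm{Cov}(r,w)+\mathrm{Cov}(r,\Pi_SY-w)-\mathrm{Cov}(z,\Pi_SY).$$

Note that $\mathrm{sd}(\Pi_SY)\le v_t$. Bound the first term by (8) and the other two by Cauchy–Schwarz. This gives $|\mathrm{Cov}(d,Y)|\le C\delta(\omega\|t\|_1+v_t)$. The integral in (10) is thus at most $CD^2\delta^2\omega^2$, which proves the claim for $q=2$.

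Finally, sum over blocks and let $\delta\downarrow\mathcal D(j,S,A)+\zeta$. □

### A.3 PROOF OF THEOREM 2

It is enough to control the classes of the full version, which contain the additive ones. Say that $\mathcal U\subseteq[-1,1]^n$ has *size* $K\ge1$ if, for every $\tau\in(0,1]$, it is covered by at most $e^{K/\tau^2}$ sup-norm balls of radius $\tau$. Centers can be clipped to $[-1,1]^n$.

We use the following bound of Kolmogorov & Tikhomirov (1959). For $m\in\{1,2\}$, the functions $[-1,1]^m\to[-1,1]$ that are 1-Lipschitz in each argument have a sup-norm $\tau$-cover of log-cardinality at most $C\tau^{-m}$.

**Lemma 2.** *If $|x_1|,\dots,|x_n|\le1$, then $\{(G(x_i))_{i\le n}:G\in\mathcal R_{\mathcal V},\ G(0)=0\}$ has size $C\Lambda^7$.*

*Proof.* We first show that if $\mathcal U$ has size $K$, then its countable convex combinations have size $CK\Lambda^3$. For $\tau<1/n$, a grid has log-cardinality at most $n\log(2/\tau)\le2/\tau^2$. So assume $\tau\ge1/n$, and put $J=\lceil\log_2(2/\tau)\rceil\le C\Lambda$.

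Let $\pi_sU$ be a center for $U$ in the $2^{-s}$-cover, and let $\pi_0U=0$. The link $\pi_sU-\pi_{s-1}U$ has sup-norm at most $3\cdot2^{-s}$ and takes at most $e^{2K4^s}$ values. Write a convex combination as $\mathbb EU$ for a random $U\in\mathcal U$. It is within $\tau/2$ of the sum of the expected links over $s\le J$.

Replace the $s$-th expected link by an average of $m_s=\lceil CJ\Lambda4^{-s}/\tau^2\rceil$ independent copies. The error in each coordinate is sub-Gaussian with variance proxy $\sum_s9\cdot4^{-s}/m_s\le9\tau^2/(C\Lambda)$. For large $C$, all $n$ errors are at most $\tau/2$ with positive probability. The logarithm of the number of possible outcomes is at most $\sum_s2K4^sm_s\le CK\Lambda^3/\tau^2$, as required.

Now fix $k$ and $\|w\|\le1$, and start from $w'=0$. While some $i$ has $|\langle x_{ik},w-w'\rangle|>\tau$, add $\pm\tau x_{ik}$ to $w'$, with the sign of that inner product. Each step lowers $\|w-w'\|^2$ by at least $\tau^2$. So there are at most $(2n+1)^{1/\tau^2}$ possible final values of $w'$. Taking the union over $k$, the single-node linear functionals have size $C\Lambda$.

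Their convex hull contains all ridge arguments and has size $C\Lambda^4$. Composition with 1-Lipschitz functions vanishing at zero multiplies the size by a constant. A second convex hull gives size $C\Lambda^7$. □

*Proof of Theorem 2.* Let

$$\mathcal F=\{\psi(G_0)+b:\psi\in\Psi,\ G_0\in2B\mathcal R_{\mathcal V},\ b\in\mathcal B_{\mathcal V}\}.$$

Every standard deviation in (3) is that of a member of $\mathcal F$. So it suffices to show that empirical and population standard deviations differ by at most $\varepsilon_n/2$ on $\mathcal F$. Members of $\mathcal F$ are $6B$-Lipschitz on a separable space, so suprema can be taken over countable subfamilies. By translation invariance, assume $\mathbb E\mathbf X=0$.

*Step 1: truncation.* Let $R^2=16\varsigma^2M\Lambda$ and $\Omega=\{x:|x|\le R\}$. Assumption 1(i) gives $\mathbb P(|\mathbf X|^2>y)\le2pe^{-y/(4\varsigma^2M)}$. Hence

$$\mathbb P(\mathbf X\notin\Omega)\le\alpha/(2n),\qquad \mathbb E[|\mathbf X|^2\mathbf 1\{\mathbf X\notin\Omega\}]\le R^2/n .$$

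With probability at least $1-\alpha/2$, all observations lie in $\Omega$. Given this event, they are independent with law $P'=\mathbb P(\cdot\mid\Omega)$.

Couple $\mathbf X$ with $\mathbf X'\sim P'$ so that they agree when $\mathbf X\in\Omega$. Then $\|f(\mathbf X)-f(\mathbf X')\|_2\le T/\sqrt n$ for all $f\in\mathcal F$, where $T=12BR$. At this cost we may work under $P'$.

*Step 2: reduction to norms.* Let $\mathcal F_0=\{f\in\mathcal F:\sup_\Omega|f|\le T\}$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. We have $\mathrm{sd}(f)=\min_a\|f-a\|_2$. Subtracting either the empirical or the population mean from $f\in\mathcal F$ gives a member of $\mathcal F_0$. It therefore suffices to bound $\big|\|f\|_n-\|f\|_2\big|$ on $\mathcal F_0$.

Absorb the constants of the three ridge sums defining $f$ into $\psi$ and $\chi$, and normalize $\psi(0)=0$. After rescaling, Lemma 2 and the Lipschitz covering bound show that $\mathcal F_0/T$ has size $K=C\Lambda^7$ on any $n$ points of $\Omega$. Put $\epsilon=T\Lambda\sqrt{K/n}$.

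*Step 3: localization.* For $\varrho>0$, take suprema over $\{f\in\mathcal F_0:\|f\|_2\le\varrho\}$, and define

$$W=\sup\big|\|f\|_n^2-\|f\|_2^2\big|,\qquad \hat\varrho=\sup\|f\|_n\le(\varrho^2+W)^{1/2}.$$

On this set, $\|f^2-g^2\|_n\le2\hat\varrho\max_i|(f-g)(\mathbf X_i)|$. Symmetrization and Dudley's chaining bound, stopped at sup-norm scale $T/n$, give

$$\mathbb EW\le C\,\mathbb E\hat\varrho\,\Big(\frac Tn+T\sqrt{\frac Kn}\int_{1/n}^1\frac{d\tau}\tau\Big)\le C\epsilon\,(\varrho^2+\mathbb EW)^{1/2}.$$

Thus $\mathbb EW\le C\epsilon(\varrho+\epsilon)$.

The functions $f^2$ take values in $[0,T^2]$ and have variance at most $T^2\varrho^2$. By Talagrand's inequality in the form of Bousquet (2002), with probability at least $1-e^{-y}$,

$$W\le2\,\mathbb EW+C\big(T\varrho\sqrt{y/n}+T^2y/n\big).$$

Take $y=C\Lambda$ and a union bound over $\varrho=2^i\epsilon$ for $0\le i\le\lceil\log_2n\rceil$. With probability at least $1-\alpha/2$,

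$$\big|\|f\|_n^2-\|f\|_2^2\big|\le C\epsilon(\|f\|_2+\epsilon)\qquad\text{for all }f\in\mathcal F_0 .$$

If $\|f\|_2\ge\epsilon$, divide by $\|f\|_n+\|f\|_2$. Otherwise both norms are at most $C\epsilon$. In both cases $\big|\|f\|_n-\|f\|_2\big|\le C\epsilon$. Since $\epsilon+T/\sqrt n\le C\varsigma B\Lambda^5\sqrt{M/n}$, the theorem follows. □

### A.4 PROOFS OF THEOREMS 3 AND 4 AND THE COROLLARIES

Work on the event of Theorem 2.

*Theorem 3.* By Theorem 1(a), all empirical scores of a topological ordering are at most $\varepsilon_n+2\zeta$. The same then holds for $\hat\sigma$, whose population scores are thus at most $2\varepsilon_n+2\zeta$. If $\hat\sigma\notin\mathcal S^0$, Theorem 1(b) gives

$$\Delta\le CM\{3D(\varepsilon_n+\zeta)\}^q\le C(3c)^q\Delta .$$

This is impossible for small $c$.

*Theorem 4.* Now $\hat\sigma\in\mathcal S^0$. If a predecessor $k$ is not a parent of $j$, Theorem 1(a) bounds its empirical score by $\varepsilon_n+2\zeta\le\gamma$, so it is removed. If a parent were removed, its triple would satisfy $\mathcal D+\zeta\le2\gamma$. Theorem 1(b) would then give $\Delta'\le C(2c)^{q'}\Delta'$, which is again impossible.

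*Corollary 1.* For (a), substitute the value of $\varepsilon_n$. For (b), Lemma 1 gives Assumption 1 with $\zeta\le C\varepsilon_n$ and $\varepsilon_n^2\le C_{M,\varsigma}B_0^2\Lambda^{11}/n$. By Lemma 1(a), all triples have level 1 in the additive version. Together with $\Delta\ge\Delta_L$, this gives (5). Under correct specification the two versions have the same residuals, and ordering triples have level 2 in the full version. This gives (6). The statement on edges is Theorem 4 with $q'=1$.

*Corollary 2.* There are finitely many triples, so both margins are positive for some finite $L$. The map $u\mapsto\langle F_j,u\rangle$ from $H$ to $L^2$ is Hilbert–Schmidt, so it sends the unit sphere to a relatively compact set. The functions $\mathrm{dist}_S$ are 1-Lipschitz and decrease to zero on the range of $\Pi_S$ as $B\to\infty$. They therefore do so uniformly on compact sets.

Hence Assumptions 1(ii) and 2(i) hold with some $\zeta_n\to0$. With $\alpha=1/n$ we also have $\varepsilon_n\to0$. Apply Theorems 3 and 4 at level 1. □

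### A.5 PROOF OF THEOREM 5

Let $h_m$ now denote the orthonormal Hermite polynomials, and let $x,\xi$ be independent standard Gaussians. Choose $f$ in the span of $x^me^{-x^2/2}$, $m\in\{1,3,5\}$, such that

$$\mathbb E[f(x)h_1(x)]=\mathbb E[f(x)h_3(x)]=0,\qquad \mathbb Ef(x)^2=1 .$$

This is possible because there are two linear constraints in a three-dimensional space. The function $f$ is odd, bounded and Lipschitz, and it vanishes at infinity. It also belongs to the Gaussian RKHS.

For small $\beta>0$, let $Q$ be the law of $(x,y)$ with $y=\beta f(x)+\sqrt{1-\beta^2}\,\xi$, and let $Q_0=N(0,I_2)$. Mehler's formula and Cramér's inequality $|h_m(z)|\le1.09\,e^{z^2/4}$ give

$$\lambda:=\frac{dQ}{dQ_0}=\sum_{m\ge0}\beta^mh_m(f(x))h_m(y)=1+\beta f(x)y+O(\beta^2)\quad\text{in }L^2(Q_0). \tag{11}$$

*Step 1: the models.* Let $N=\lfloor M/3\rfloor$, and identify a fixed $2N$-dimensional subspace of $H$ with $\mathbb R^{2N}$. Given an orthonormal basis $o_1,\dots,o_{2N}$ of it, take independent blocks as follows.

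- Along $o_1,\dots,o_N$, the blocks have law $Q$.
- Along $o_{N+1},\dots,o_{2N}$, they have law $Q_0$.
- Along a fixed basis of the orthogonal complement, they have laws $N(0,2^{-m}I_2)$, $m\ge1$.

This is a Gaussian-noise CPS model with edge $1\to2$. Each curve has total variance $2N+1\le M$. Take $L=N$, and suppose that $N\beta^2$ is below a small absolute constant. Hoeffding's lemma shows that the scores are sub-Gaussian with $\varsigma^2=2$, which gives Assumption 1(i) as in Appendix A.1. Assumption 1(ii) holds with $B=1$ and $\zeta=0$, because $\beta\sqrt N\,\mathrm{Lip}(f)\le1$.

*Step 2: the levels.* Assumption 2(ii) is automatic since $|A|\le1$. For part (i), only the backward regression $\mu(y)=\mathbb E_Q[x\mid y]$ needs checking. Up to a factor bounded above and below, the conditional density of $x$ is proportional to $e^{-x^2/2+\vartheta f(x)}$, where $\vartheta=\beta y/(1-\beta^2)$.

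Choose $x_0$ such that $|f|\le\|f\|_\infty/2$ outside $[-x_0,x_0]$. Since $f$ is odd, both sets $\{\pm f\ge\|f\|_\infty/2\}$ have positive Gaussian measure. The normalizing constant is therefore at least $ce^{|\vartheta|\|f\|_\infty/2}$. It follows that $\mathbb E[|x|\mid y]\le x_0+C$ for all $y$, and so

$$|\mu'(y)|=\frac{\beta}{1-\beta^2}\,\big|\mathrm{Cov}(x,f(x)\mid y)\big|\le C\beta\le1 .$$

*Step 3: the margins.* By (11), uniformly in $s$ and $t$,

$$\mathrm{Cov}_Q(e^{isx},e^{ity})=\beta\,\mathbb E[f(x)e^{isx}]\;it\,e^{-t^2/2}+O(\beta^2).$$

The coefficient of $\beta$ is a nonzero continuous function. Since $\mathbb E[xf(x)]=0$, (11) also gives $\mathbb E_Q|\mu(y)|=O(\beta^2)$. Replacing $x$ by $x-\mu(y)$ thus changes the covariance by $O(|s|\beta^2)$.

Consequently, $\mathrm{HSIC}(x-\mu(y),y)$ and $\mathrm{HSIC}(y,x)$ are both at least $c_1\beta^2$ for an absolute $c_1>0$. Choose $\beta^2=2\Delta_0/(c_1N)$. For small $\Delta_0$, all these models belong to $\mathcal P(M,\Delta_0)$, and so do their copies with the two nodes exchanged.

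Since $M\le6N$, the hypothesis on $n$ gives

$$n\beta^2\le\kappa N,\qquad n\beta^4\le\kappa, \tag{12}$$

where $\kappa$ can be made arbitrarily small by the choice of $c$.

*Step 4: hiding one block.* Expand $\lambda=\sum_{a,m}c_{am}h_a(x)h_m(y)$, where $c_{am}=\beta^m\mathbb E[h_a(x)h_m(f(x))]$. By parity, $c_{am}=0$ when $a+m$ is odd. Also, $c_{a0}=0$ for $a\ge1$, $c_{a1}=0$ for $a<5$, and $c_{02}=0$. Finally, $\sum_ac_{a1}^2=\beta^2$ and $\sum_a\sum_{m\ge2}c_{am}^2\le C\beta^4$.

Let $U,V$ be independent standard Gaussian vectors in dimension $N'\ge N$. For a unit vector $o$, put $\lambda_o=\lambda(\langle U,o\rangle,\langle V,o\rangle)$. With $\rho=\langle o,o'\rangle$,

$$\mathbb E[\lambda_o\lambda_{o'}]=\sum_{a,m}c_{am}^2\rho^{a+m}\le1+\beta^2\rho^6+C\beta^4\rho^4 .$$

Consider $n$ observations with density ratio $\lambda_o$, where the common direction $o$ is uniform on the sphere. By (12), the chi-square divergence of this mixture from the Gaussian law is at most $\mathbb E[e^Y-1]$. Here $Y=C\kappa(N\rho^6+\rho^4)$, and $o,o'$ are independent and uniform.

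The spherical moments satisfy $\mathbb E\rho^{2m}\le(2m-1)!!\,N^{-m}$. Hence $\|Y\|_2\le C\kappa N^{-2}$. For small $\kappa$, they also give $\mathbb Ee^{2Y}\le\mathbb Ee^{N\rho^2/4}\le\sqrt2$. By $e^Y-1\le Ye^Y$ and Cauchy–Schwarz, the divergence is at most $C\kappa N^{-2}$. The total variation distance is therefore at most $C\sqrt\kappa/N$.

*Step 5: hiding all blocks.* Draw the basis from Haar measure. Let $P_m$ be the resulting law of the sample when the first $m$ of the $2N$ blocks have law $Q$ and the others have law $Q_0$.

To compare $P_m$ with $P_{m-1}$, condition on $o_1,\dots,o_{m-1}$. The coordinates along these directions, and those outside $\mathbb R^{2N}$, have the same law in both models and are independent of the rest. On the remaining subspace, of dimension $2N-m+1\ge N$, the direction $o_m$ is uniform. This is exactly the comparison in Step 4. Averaging over the conditioning and summing over $m\le N$ gives $\mathrm{TV}(P_N,P_0)\le C\sqrt\kappa$.

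The law $P_0$ is unchanged when the nodes are exchanged. For small $\kappa$, the mixture $P_N$ of models with $1\to2$ is therefore within total variation $1/3$ of the corresponding mixture with $2\to1$. The error probabilities of any estimator under the two mixtures sum to at least $2/3$. So some law in $\mathcal P(M,\Delta_0)$ has error probability at least $1/3$. □
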